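\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
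\newcommand{\Sym}{\mathrm{Sym}_d}
\newcommand{\tl}{\tilde{\ell}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Var}{Var}

\title[Approximation of quadratic variation with signatures]{Sharp approximation of quadratic variation with time-extended signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how well functions of the quadratic variation are approximated by linear functionals of the signature when the path is extended by time but not by its bracket. For Brownian motion with unknown covariance, the best unbiased linear functional of the Stratonovich signature of level $N$ has exactly the variance of the realized covariance computed from $\binom N2$ increments. For the $\gamma$-signature, which interpolates between It\^o and backward It\^o integration, this number is $2\gamma^2N(N-1)$. If the covariance is random, the same number gives the exact asymptotics of the least squares error for every payoff of Sobolev regularity greater than one, including calls on volatility, covariance and correlation. The approximations come from a Taylor formula with Pfaffian coefficients, valid for all continuous semimartingales. We further prove that the mean squared error for the variance swap is of exact order $N^{-2}$ in the Heston model, and of minimax order $N^{-2\alpha}$ for martingales with $\alpha$-H\"older bracket.
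\end{abstract}

\maketitle

\noindent \textbf{Key words:} signature; quadratic variation; approximation rate; Cram\'er--Rao inequality; Pfaffian; Heston model; singular time change.

\noindent \textbf{MSC 2020 Classification:} Primary: 60L10; Secondary: 60H05; 41A25; 91G60.

\section{Introduction}

A regression on path-valued data begins with a choice of features. A common choice is the \emph{signature}, the family of iterated integrals of the path, which goes back to Chen~\cite{Chen} and underlies Lyons' theory of rough paths~\cite{Lyons}. Its use is justified by universal approximation theorems, on compact sets and in $L^p$, for linear functionals of the signature of the time-extended path; see, e.g.,~\cite{LLN,CP}. In mathematical finance, such functionals serve for pricing and hedging~\cite{LNP} and for calibration~\cite{CGS}.

The signature of a continuous semimartingale $X$ depends on the notion of integration. Ceylan, Kwossek and Pr\"omel~\cite{CKP} consider a family of \emph{$\gamma$-signatures}, in which $\gamma=0$, $\frac12$ and $1$ correspond to It\^o, Stratonovich and backward It\^o integration. They prove universality for all of them after extending the path by time and by its bracket $[X]$. For the Stratonovich signature, universality already holds without the bracket. Nevertheless, in the experiments of~\cite[Section~5.2]{CKP}, options on realized variance, covariance and correlation are fitted much better with the bracket than without it, both in the Heston model and under a Cantor clock. A density theorem cannot account for this difference, and it leads to the following question.

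\smallskip
\emph{How accurately can a function of $[X]_1$ be reproduced by a linear functional of the signature of $(t,X_t)_{t\in[0,1]}$, truncated at level $N$?}
\smallskip

The purpose of this paper is to answer this question with matching upper and lower bounds. In short, the $\gamma$-signature of level $N$ is worth
\begin{equation*}
  2\gamma^2N(N-1)
\end{equation*}
equidistant increments of the path, that is, $\binom N2$ increments in the Stratonovich case. The growth is quadratic because the bracket enters a double integral through the diagonal $s=t$. This diagonal is part of the boundary of the simplex $\{s<t\}$, and near a boundary, polynomials of degree $N$ resolve the scale $N^{-2}$.

Rates in the truncation level have been studied only recently. Horvath, Su, Su, Wang and Zhang~\cite{HSSWZ} obtain minimax rates for integrals of smooth functions of $(t,X_t)$ along a diffusion. This covers the bracket in a given smooth local volatility model, where the rate improves with the smoothness, but it does not cover unknown or stochastic volatility. Abi Jaber, Bastide, P\'echeul and Rey~\cite{ABPR} estimate the truncation error of given expansions in the Brownian signature, and leave aside payoffs depending on the quadratic variation. The bracket can also be reached by other means: through the lead-lag transform~\cite{FHL}, through nonlinear polynomials of non-geometric signatures~\cite{HBS}, and, for Brownian motion, through the tail asymptotics of the full signature~\cite{BG}. We know of no earlier sharp rate or constant for the question above.

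In Section~\ref{sec:Taylor}, we construct the approximations. For linear payoffs they are continuous-time kernel estimators, in the spirit of~\cite{BHLS,MM}. Inserting such an estimator into a polynomial would multiply its level by the degree of the polynomial, and the rate would be lost. Theorem~\ref{thm:Taylor} provides instead an exact Taylor formula in which the degrees of the payoff and of the kernel contribute additively to the level.

In Section~\ref{sec:Brownian}, we show that these approximations are optimal for Brownian motion with unknown covariance. Theorem~\ref{thm:exact} identifies the unbiased functional of minimal variance for every $N$, and Theorem~\ref{thm:sharp} gives the exact asymptotics of the least squares error for general payoffs. In particular, the mean squared error saturates at order $N^{-2}$, however smooth the payoff is, while there is no such saturation once the bracket is added to the path.

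In Section~\ref{sec:models}, we turn to the two types of dynamics used in the experiments of~\cite{CKP}. In the Heston model the order $N^{-2}$ is again exact, see Theorem~\ref{thm:Heston}. For martingales with $\alpha$-H\"older bracket, the minimax order deteriorates to $N^{-2\alpha}$, see Theorem~\ref{thm:clock}.

\medskip
\noindent \textbf{Organization of the paper:} Section~\ref{sec:setting} fixes the setting and collects estimates for polynomials. Section~\ref{sec:Taylor} contains the Taylor formula, Section~\ref{sec:Brownian} the sharp constants, and Section~\ref{sec:models} the results on stochastic volatility and singular clocks. Two elementary proofs are postponed to Appendix~\ref{app}.

\section{The time-extended $\gamma$-signature}\label{sec:setting}

We take the time horizon to be $1$, which is no restriction by scaling. We write $\|\cdot\|_r$ for the $L^r$-norm of a random variable, $\Delta_k:=\{0<t_1<\dots<t_k<1\}$, and $\|f\|$ for the norm of $f\in L^2(\Delta_k)$. The notation $a\lesssim b$ means $a\le Cb$ for a constant $C$ which may depend on the model, the payoff and $\gamma$, but not on the truncation level or the linear functional.

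The space $\Sym$ of real symmetric $d\times d$-matrices carries the inner product $\tr(\Theta\Sigma)$, the Frobenius norm $|\cdot|$ and the associated gradient $\nabla=(\nabla_{ij})$, so that $\nabla\tr(\Theta\,\cdot)=\Theta$. For positive definite $\Sigma$, we set $|\Theta|_\Sigma:=|\Sigma^{1/2}\Theta\Sigma^{1/2}|$.

\subsection{Definition and basic properties}

Let $X$ be a $d$-dimensional continuous semimartingale on a filtered probability space satisfying the usual conditions, with bracket $[X]=([X^i,X^j])_{i,j}$, and set $X^0_t:=t$. Let $e_0,\dots,e_d$ be the canonical basis of $\R^{1+d}$, and let $T^N(\R^{1+d})$ be the tensor algebra truncated at level $N$. We omit the symbol $\otimes$, and the products $e_I=e_{i_1}\cdots e_{i_k}$ are orthonormal for $\langle\cdot,\cdot\rangle$. For $\gamma\in[0,1]$ and a continuous semimartingale $Y$, let $\int Y\dd^\gamma X^i:=\int Y\dd X^i+\gamma[Y,X^i]$.

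\begin{definition}
The \emph{time-extended $\gamma$-signature} $\X^\gamma$ of $X$ is given by $\langle e_\emptyset,\X^\gamma_t\rangle:=1$ and $\langle e_Ie_i,\X^\gamma_t\rangle:=\int_0^t\langle e_I,\X_s^\gamma\rangle\dd^\gamma X^i_s$, $i=0,\dots,d$. For a payoff $g\colon\Sym\to\R$, we set
\begin{equation*}
  \cV_N^\gamma:=\{\langle\ell,\X_1^\gamma\rangle:\ell\in T^N(\R^{1+d})\},\qquad
  \cE_N^\gamma(g):=\inf_{F\in\cV_N^\gamma}\E\big[|g([X]_1)-F|^2\big].
\end{equation*}
\end{definition}

This is the probabilistic form of the $\gamma$-signature of~\cite[Section~3.2]{CKP}. Equivalently, $\X^\gamma_0=1$ and
\begin{equation}\label{eq:SDE}
  \d\X^\gamma_t=\X^\gamma_t\Big(e_0\dd t+\sum_{i=1}^de_i\dd X^i_t+\gamma\sum_{i,j=1}^de_ie_j\dd[X]^{ij}_t\Big).
\end{equation}
\emph{Unless stated otherwise, $\gamma\in(0,1]$ is fixed.} The case $\gamma=0$ is discussed in Section~\ref{sec:discussion}.

For a word $w\in\{1,\dots,d\}^k$ and a polynomial $f$ in $k$ variables, we write
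\begin{equation*}
  J^\gamma_w(f):=\int_{\Delta_k}f(t_1,\dots,t_k)\dd^\gamma X^{w_1}_{t_1}\cdots\d^\gamma X^{w_k}_{t_k},\qquad I_w(f):=J^0_w(f).
\end{equation*}
This is an iterated integral if $f$ is a monomial, and it is extended linearly. For the empty word, $J^\gamma_\emptyset(c):=c$. If $Y$ is a continuous semimartingale with $Y_0=0$, its $a$-fold time integral is $\int_0^t\frac{(t-s)^a}{a!}\dd Y_s$. By induction, with $t_0:=0$ and $t_{k+1}:=1$, we obtain for all $\gamma\in[0,1]$ that
\begin{equation}\label{eq:words}
  \langle e_0^{a_0}e_{w_1}e_0^{a_1}\cdots e_{w_k}e_0^{a_k},\X_1^\gamma\rangle=J^\gamma_w\Big(\prod_{j=0}^k\frac{(t_{j+1}-t_j)^{a_j}}{a_j!}\Big).
\end{equation}
Hence $\cV_N^\gamma$ is spanned by the $J^\gamma_w(f)$ with $|w|+\deg f\le N$, and the tensor $\ell$ representing $J^\gamma_w(f)$ can be chosen independently of $X$.

\begin{lemma}\label{lem:moments}
Let $\d X_t=\mu_t\dd t+\sigma_t\dd W_t$ be an It\^o process.
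\begin{enumerate}
\item[(i)] If $\mu$ and $\sigma$ are bounded, there is a constant $C$ such that $\E[I_w(f)^2\,|\,\cF_0]^{1/2}\le C^{|w|}\|f\|$ for all $w$ and $f$.
\item[(ii)] If $\sup_t\E[|\mu_t|^4+|\sigma_t|^4]<\infty$, then $\|I_{ij}(f)\|_2\lesssim\|f\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i):} By It\^o's isometry and the Cauchy--Schwarz inequality, $\E[(\int_0^tH\dd X^i)^2|\cF_0]\le C^2\int_0^t\E[H_s^2|\cF_0]\dd s$. We apply this $|w|$ times.

\emph{(ii):} Let $H_t:=\int_0^tf(s,t)\dd X^i_s$. The Burkholder--Davis--Gundy and Minkowski inequalities give $\|H_t\|_4^2\lesssim\int_0^tf(s,t)^2\dd s$, and $\|\int_0^1H\dd X^j\|_2^2\lesssim\int_0^1\|H_t\|_4^2\dd t$ by H\"older's inequality.
\end{proof}

\subsection{Essentials on polynomial kernels}

On $\Delta_{2m}$ we consider the function
\begin{equation*}
  U_m:=(t_2-t_1)+(t_4-t_3)+\dots+(t_{2m}-t_{2m-1}),\qquad U_0:=0.
\end{equation*}
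Let $P_k$ be the Legendre polynomials, and set
\begin{equation*}
  K_k(u):=\frac{P_{k+1}'(1-2u)}{P'_{k+1}(1)},\qquad k\ge0.
\end{equation*}
We recall that $P_{k+1}(1)=1$ and $|P_{k+1}'|\le P'_{k+1}(1)=\frac12(k+1)(k+2)$ on $[-1,1]$, see~\cite{Szego}. Thus $K_k$ has degree $k$, $K_k(0)=1$, and $|K_k|\le1$ on $[0,1]$. The next lemma is a form of the inverse trace inequality of Warburton and Hesthaven~\cite{WH}.

\begin{lemma}\label{lem:trace}
We have $\|K_k\circ U_1\|^2=\frac1{(k+1)(k+2)}$, and every polynomial $f$ on $\Delta_2$ of degree at most $k$ satisfies
\begin{equation*}
  \Big|\int_0^1f(t,t)\dd t\Big|^2\le(k+1)(k+2)\|f\|^2.
\end{equation*}
\end{lemma}

\begin{proof}
The polynomial $h(u):=\int_0^{1-u}f(s,s+u)\dd s$ has degree at most $k+1$ and vanishes at $1$. Integration by parts and orthogonality yield
\begin{equation*}
  (k+1)(k+2)\int_0^1hK_k\dd u=h(0)+\int_0^1h'(u)P_{k+1}(1-2u)\dd u=h(0),
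\end{equation*}
that is, $(k+1)(k+2)\int_{\Delta_2}f\cdot(K_k\circ U_1)=\int_0^1f(t,t)\dd t$. Taking $f=K_k\circ U_1$ gives the first claim, and the second follows by the Cauchy--Schwarz inequality.
\end{proof}

We also use the Fej\'er polynomials $\phi_k$, $k\ge1$, defined by $\phi_k(\sin^2\vartheta):=(\frac{\sin k\vartheta}{k\sin\vartheta})^2$. They have degree $k-1$ and satisfy
\begin{equation}\label{eq:Fejer}
  \phi_k(0)=1,\qquad 0\le\phi_k(u)\le1\wedge\frac1{k^2u}\ \text{ on }[0,1],\qquad\phi_k\ge\frac13\ \text{ on }[0,k^{-2}].
\end{equation}
The following two lemmas are proved in Appendix~\ref{app}. The first is a construction of fast decreasing polynomials, cf.~\cite{IT}.

\begin{lemma}\label{lem:kernel}
For integers $k\ge0$, $n\ge2$ and real $L\ge1$, there is a polynomial $K$ of degree at most $k+L(1+\log n)$ such that
\begin{equation*}
  K(0)=1,\qquad\int_0^1|K|\dd u\le\frac4{L^2},\qquad\|K\circ U_m\|\le\frac{L^{1-m}}{k+1}\quad\text{for }1\le m\le n.
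\end{equation*}
\end{lemma}

\begin{lemma}\label{lem:measure}
Let $N\ge1$ and $\delta:=1/(72N^2)$. There is a probability measure $\nu$ on $[\delta,\frac14]$ such that $\int\xi\,\nu(\d\xi)\le CN^{-2}$ and $|h(0)|^2\le C\int|h|^2\dd\nu$ for every polynomial $h$ of degree at most $N$ with values in a Hilbert space. Here $C$ is an absolute constant.
\end{lemma}

\section{A Taylor formula for functions of the bracket}\label{sec:Taylor}

\subsection{Polynomial payoffs}

For $\Theta\in\Sym$ and a word $w\in\{1,\dots,d\}^{2m}$, let $\Pf_w(\Theta)$ be the Pfaffian of the antisymmetric $2m\times2m$-matrix with entries $\Theta_{w_aw_b}$ for $a<b$. For instance,
\begin{equation*}
  \Pf_\emptyset(\Theta)=1,\qquad\Pf_{ij}(\Theta)=\Theta_{ij},\qquad\Pf_{ijkl}(\Theta)=\Theta_{ij}\Theta_{kl}-\Theta_{ik}\Theta_{jl}+\Theta_{il}\Theta_{jk}.
\end{equation*}
It is a homogeneous polynomial of degree $m$, so $\Pf_w(\nabla)$ is a differential operator of order $m$. If $d=1$, it is the $m$-th derivative.

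\begin{theorem}\label{thm:Taylor}
Let $p$ be a polynomial of degree at most $n$ on $\Sym$, and let $K$ be a polynomial on $\R$ with $K(0)=1$. Then
\begin{equation*}
  \Lambda(p,K):=\sum_{m=0}^n\gamma^{-m}\sum_{|w|=2m}(\Pf_w(\nabla)p)(0)\,J^\gamma_w(K\circ U_m)
\end{equation*}
belongs to $\cV^\gamma_{2n+\deg K}$, and for every continuous semimartingale $X$, almost surely,
\begin{equation}\label{eq:Taylor}
  \Lambda(p,K)=p([X]_1)+\sum_{m=1}^n\gamma^{-m}\sum_{|w|=2m}(\Pf_w(\nabla)p)([X]_1)\,I_w(K\circ U_m).
\end{equation}
Moreover, $|\Pf_w(\Theta)|\le(4|\Theta|)^m$ for $|w|=2m$.
\end{theorem}

\begin{proof}
The level is given by~\eqref{eq:words}. To prove~\eqref{eq:Taylor}, we represent the letters by matrices for which the correction term in~\eqref{eq:SDE} is a scalar.

Fix $\Theta\in\Sym$. On the exterior algebra of $\R^d$, let $\epsilon_i$ be exterior multiplication by $e_i$, let $\iota_i$ be contraction with $\Theta e_i$, and set $A_i:=\epsilon_i+\iota_i$. Then
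\begin{equation*}
  \iota_iA_j+A_j\iota_i=\Theta_{ij},\qquad A_iA_j+A_jA_i=2\Theta_{ij}.
\end{equation*}
For an operator $A$, let $\omega(A)$ be the scalar component of $A1$. Then $\omega(A_{w_1}\cdots A_{w_k})$ vanishes for odd $k$ and equals $\Pf_w(\Theta)$ for even $k$, which is Wick's theorem~\cite{Wick}. Indeed, the factor $A_{w_1}$ may be replaced by $\iota_{w_1}$, and moving it to the right until it meets $\iota_{w_1}1=0$ produces the expansion of the Pfaffian along its first row. If $|\Theta|=1$, each $A_i$ has operator norm at most $2$, and the bound on $\Pf_w$ follows by homogeneity.

Let $\Pi$ be the projection onto the forms of odd degree. Substituting $\lambda\Pi$ for $e_0$ and $zA_i$ for $e_i$ in $\X^\gamma$, we obtain an operator-valued formal power series $Y^\gamma$ in $(\lambda,z)$. By~\eqref{eq:SDE} and the symmetry of $[X]$,
\begin{equation*}
  \d Y^\gamma_t=Y^\gamma_t\Big(\lambda\Pi\dd t+z\sum_{i=1}^dA_i\dd X^i_t+\gamma z^2\dd\tr(\Theta[X]_t)\Big).
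\end{equation*}
This equation determines the coefficients of $Y^\gamma$ recursively, so the product rule gives
\begin{equation}\label{eq:factor}
  Y_t^\gamma=\exp\big(\gamma z^2\tr(\Theta[X]_t)\big)\,Y^0_t.
\end{equation}
Each $A_i$ exchanges even and odd forms. Hence, with $u_j:=t_{j+1}-t_j$,
\begin{equation*}
  \omega\big(e^{\lambda u_0\Pi}A_{w_1}e^{\lambda u_1\Pi}\cdots A_{w_{2m}}e^{\lambda u_{2m}\Pi}\big)=e^{\lambda U_m}\Pf_w(\Theta),
\end{equation*}
and words of odd length contribute zero. By~\eqref{eq:words}, it follows that
\begin{equation*}
  \omega(Y^\gamma_1)=\sum_{m\ge0}z^{2m}\sum_{|w|=2m}\Pf_w(\Theta)J_w^\gamma(e^{\lambda U_m}),
\end{equation*}
and likewise for $\gamma=0$. Comparing the coefficients of $z^{2k}\lambda^r$ in~\eqref{eq:factor}, we find
\begin{equation*}
  \gamma^{-k}\sum_{|w|=2k}\Pf_w(\Theta)J^\gamma_w(U_k^r)=\sum_{m=0}^k\gamma^{-m}\frac{(\tr(\Theta[X]_1))^{k-m}}{(k-m)!}\sum_{|w|=2m}\Pf_w(\Theta)I_w(U_m^r).
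\end{equation*}
Taking linear combinations over $r$ gives~\eqref{eq:Taylor} for $p(\Sigma)=(\tr(\Theta\Sigma))^k/k!$. These polynomials, for $k\le n$ and $\Theta\in\Sym$, span all polynomials of degree at most $n$.
\end{proof}

For a linear payoff, Theorem~\ref{thm:Taylor} reduces to
\begin{equation}\label{eq:linear}
  \Lambda(\tr(\Theta\,\cdot),K)=\tr(\Theta[X]_1)+\frac1\gamma\sum_{i,j=1}^d\Theta_{ij}\int_0^1\int_0^tK(t-s)\dd X^i_s\dd X^j_t.
\end{equation}

\subsection{General payoffs}

With the kernels of Lemma~\ref{lem:kernel}, only the first-order term of the sum in~\eqref{eq:Taylor} matters, even if the degree of $p$ is nearly as large as $N$. We denote by $H^s$ the $L^2$-Sobolev space of order $s$.

\begin{proposition}\label{prop:upper}
Let $X$ be an It\^o process with bounded coefficients. Suppose that either
\begin{enumerate}
\item[(a)] $g\in C^\infty(\Sym)$, or
\item[(b)] $g\in H^s(\Sym)$ for some $s>1$, and $[X]_1$ is $\cF_0$-measurable and has a bounded density.
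\end{enumerate}
Then there are $F_N\in\cV_N^\gamma$ and polynomials $K^N$, with $\|K^N\circ U_1\|\le(1+o(1))/N$ and $\int_0^1|K^N|\dd u=o(1/N)$, such that
\begin{equation*}
  \Big\|F_N-g([X]_1)-\frac1\gamma\sum_{i,j=1}^d\nabla_{ij}g([X]_1)\,I_{ij}(K^N\circ U_1)\Big\|_2=o(1/N).
\end{equation*}
In particular, $\cE_N^\gamma(g)\lesssim N^{-2}$.
\end{proposition}

\begin{proof}
Choose $\beta$ such that $|[X]_1|\le\beta$. In case (a), we may assume that $g$ has compact support, and we put $s:=2$. Let $\|\cdot\|_*$ denote the supremum norm on $\{|\Sigma|\le\beta\}$ in case (a), and the $L^2$-norm on this ball in case (b). In both cases, Lemma~\ref{lem:moments}~(i) gives
\begin{equation}\label{eq:product}
  \|h([X]_1)I_w(f)\|_2\le C^{|w|+1}\|h\|_*\|f\|.
\end{equation}
Constants in this proof do not depend on $m$ or $w$.

\emph{Step 1: The polynomial.} Write $g(\Sigma)=\int\hat g(\Theta)e^{\mathrm i\tr(\Theta\Sigma)}\dd\Theta$. For $R\ge1$, let $g_R$ be the same integral restricted to $|\Theta|\le R$. By the triangle inequality in case (a), and by Plancherel's theorem in case (b),
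\begin{equation}\label{eq:band}
  \|g-g_R\|_*\lesssim R^{-s},\qquad\lim_{R\to\infty}\|\nabla g-\nabla g_R\|_*=0,\qquad\|\Pf_w(\nabla)g_R\|_*\lesssim4^mR^{m-1}
\end{equation}
for $|w|=2m\ge2$. Let $p$ be the Taylor polynomial of $g_R$ at $0$ of degree $n:=\lceil(3\beta+3)R\rceil$. Note that $2^{-n}e^{2\beta R}\le e^{-2R}$, and that $\sum_{j>n-m}x^j/j!\le2^{m-n}e^{2x}$ for $x\ge0$. Thus, for $|\Sigma|\le\beta$ and $|w|=2m$ with $0\le m\le n$,
\begin{equation}\label{eq:tail}
  |\Pf_w(\nabla)(g_R-p)(\Sigma)|\le(4R)^m\sum_{j>n-m}\frac{(\beta R)^j}{j!}\int_{|\Theta|\le R}|\hat g|\dd\Theta\lesssim(8R)^me^{-R},
\end{equation}
since the last integral grows at most polynomially in $R$. Combining~\eqref{eq:band} and~\eqref{eq:tail} yields
\begin{equation}\label{eq:p}
  \|g-p\|_*\lesssim R^{-s},\qquad\lim_{R\to\infty}\|\nabla g-\nabla p\|_*=0,\qquad\|\Pf_w(\nabla)p\|_*\lesssim8^mR^{m-1}\quad(1\le m\le n).
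\end{equation}

\emph{Step 2: The kernel.} For large $N$, let
\begin{equation*}
  R:=\frac N{(\log N)^3},\qquad L:=\frac N{(\log N)^2},\qquad k:=N-2n-\lceil L(1+\log n)\rceil,
\end{equation*}
so that $k/N\to1$. The polynomial $K^N$ given by Lemma~\ref{lem:kernel} has the two stated properties, and $F_N:=\Lambda(p,K^N)$ lies in $\cV^\gamma_N$.

We now use~\eqref{eq:Taylor}. Since $R^{-s}=o(1/N)$, the estimates~\eqref{eq:product} and~\eqref{eq:p} allow us to replace $p$ by $g$ in the terms of order zero and one, with an error $o(1/N)$. For a suitable constant $C'$, the $L^2$-norm of the remaining terms is at most a constant times
\begin{equation*}
  \sum_{m=2}^n\gamma^{-m}d^{2m}C^{2m+1}8^mR^{m-1}\frac{L^{1-m}}{k+1}\lesssim\frac1N\sum_{m\ge2}\Big(\frac{C'}{\log N}\Big)^{m-1}=o(1/N).\qedhere
\end{equation*}
\end{proof}

\section{Sharp approximation for Brownian motion with unknown covariance}\label{sec:Brownian}

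In this section, we consider
\begin{equation}\label{eq:BS}
  X_t=\mu(\Sigma)t+\Sigma^{1/2}W_t,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion, $\Sigma$ is positive definite and $\mu\in C^1(\Sym;\R^d)$. Then $[X]_1=\Sigma$. The choice $\mu^i(\Sigma)=-\frac12\Sigma_{ii}$ gives the log-prices of the Black--Scholes model. We write $\E_\Sigma$ and $\Var_\Sigma$ for the mean and the variance at a fixed $\Sigma$.

\subsection{Unbiased linear functionals}

The laws of $X$ for different $\Sigma$ are mutually singular, so there is no classical Cram\'er--Rao inequality for this family. On $\cV_N^\gamma$, however, such an inequality holds. Its proof uses that signature coordinates have polynomial Wiener chaos kernels, a fact also exploited in~\cite[Section~3.1]{HSSWZ}.

\begin{proposition}\label{prop:CR}
Let $N\ge2$, $\ell\in T^N(\R^{1+d})$, $F:=\langle\ell,\X_1^\gamma\rangle$ and $a(\Sigma):=\E_\Sigma[F]$. Then
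\begin{equation*}
  |\nabla a(\Sigma)|_\Sigma\le\big(\gamma\sqrt{N(N-1)}+c(\Sigma)\big)\sqrt{\Var_\Sigma(F)},
\end{equation*}
where $c$ is a continuous function which depends only on $\mu$ and vanishes if $\mu$ is constant.
\end{proposition}

\begin{proof}
Set $M:=\Sigma^{1/2}W$ and $G:=e_0+\sum_i\mu^i(\Sigma)e_i+\gamma\sum_{i,j}\Sigma_{ij}e_ie_j$. Variation of constants in~\eqref{eq:SDE} gives, in $T^N(\R^{1+d})$,
\begin{equation*}
  \X^\gamma_t=e^{tG}+\sum_{i=1}^d\int_0^t\X^\gamma_se_ie^{(t-s)G}\dd M^i_s.
\end{equation*}
Iterating this identity yields the Wiener chaos expansion of $F$. Its constant term is $a(\Sigma)=\langle\ell,e^G\rangle$, and its first two kernels with respect to $M$ are
\begin{equation*}
  f_i(t)=\langle\ell,e^{tG}e_ie^{(1-t)G}\rangle,\qquad f_{ij}(s,t)=\langle\ell,e^{sG}e_ie^{(t-s)G}e_je^{(1-t)G}\rangle.
\end{equation*}
Writing $f^{(1)}=(f_i)$ and $f^{(2)}=(f_{ij})$, we obtain by orthogonality that
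\begin{equation}\label{eq:chaos}
  \Var_\Sigma(F)\ge\int_0^1|\Sigma^{1/2}f^{(1)}|^2\dd t+\int_{\Delta_2}|\Sigma^{1/2}f^{(2)}\Sigma^{1/2}|^2\dd s\dd t.
\end{equation}
Since $G$ has no scalar component, each $f_{ij}$ is a polynomial of degree at most $N-2$.

Let $B\in\Sym$ with $|B|=1$, and $H:=\Sigma^{1/2}B\Sigma^{1/2}$. By Duhamel's formula for the derivative of $e^G$, the derivative of $a$ in the direction $H$ is
\begin{equation*}
  \partial_Ha(\Sigma)=\gamma\int_0^1\tr\big(B\Sigma^{1/2}f^{(2)}(t,t)\Sigma^{1/2}\big)\dd t+\int_0^1\partial_H\mu(\Sigma)\cdot f^{(1)}(t)\dd t.
\end{equation*}
By Lemma~\ref{lem:trace} and~\eqref{eq:chaos}, the first term is at most $\gamma\sqrt{N(N-1)\Var_\Sigma(F)}$, and the second is at most $|\Sigma^{-1/2}\partial_H\mu(\Sigma)|\sqrt{\Var_\Sigma(F)}$. Taking the supremum over $B$ proves the claim with $c(\Sigma):=\sup_B|\Sigma^{-1/2}\partial_H\mu(\Sigma)|$.
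\end{proof}

\begin{theorem}\label{thm:exact}
Let $\mu=0$, $N\ge2$ and $\Theta\in\Sym$. If $\ell\in T^N(\R^{1+d})$ satisfies $\E_\Sigma[\langle\ell,\X^\gamma_1\rangle]=\tr(\Theta\Sigma)$ for all $\Sigma$ in an open set of positive definite matrices, then, on this set,
\begin{equation*}
  \Var_\Sigma(\langle\ell,\X_1^\gamma\rangle)\ge\frac{|\Theta|_\Sigma^2}{\gamma^2N(N-1)}.
\end{equation*}
The functional $\Lambda(\tr(\Theta\,\cdot),K_{N-2})\in\cV_N^\gamma$ is unbiased and attains this bound for every $\Sigma$.
\end{theorem}

\begin{proof}
The bound is Proposition~\ref{prop:CR} with $\nabla a=\Theta$ and $c=0$. By~\eqref{eq:linear} and It\^o's isometry, the given functional is unbiased with variance $\gamma^{-2}|\Theta|_\Sigma^2\|K_{N-2}\circ U_1\|^2$, and we conclude by Lemma~\ref{lem:trace}.
\end{proof}

\begin{example}
If $\widehat\Sigma_n$ is the realized covariance over $n$ equidistant increments, then $\tr(\Theta\widehat\Sigma_n)$ has variance $2|\Theta|^2_\Sigma/n$. This equals the bound of Theorem~\ref{thm:exact} for $n=2\gamma^2N(N-1)$. For $d=1$ and $\gamma=\frac12$, the optimal functionals of levels $2$ and $3$ are
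\begin{equation*}
  \langle2e_1e_1,\X_1^{1/2}\rangle=X_1^2\qquad\text{and}\qquad\langle2e_1e_1-4e_1e_0e_1,\X_1^{1/2}\rangle=\int_0^1(X_1-2X_t)^2\dd t,
\end{equation*}
which are worth one and three increments. To match $252$ daily increments, one needs level $23$.
\end{example}

\subsection{The least squares error}

We now drop unbiasedness and consider the regression problem itself. Let $\Sigma$ in~\eqref{eq:BS} be $\cF_0$-measurable, and thus independent of $W$. We assume that it has a bounded density $\psi$, which is continuous and positive on an open set $O\subset\Sym$ and zero elsewhere, and that $\overline O$ is a compact set of positive definite matrices.

\begin{theorem}\label{thm:sharp}
In this setting, the following hold.
\begin{enumerate}
\item[(i)] If $g(\Sigma)\in L^2$ and $\liminf_NN^2\cE_N^\gamma(g)<\infty$, then $g\in H^1_{\mathrm{loc}}(O)$ and
\begin{equation*}
  \liminf_{N\to\infty}N^2\cE_N^\gamma(g)\ge\gamma^{-2}\,\E\big[|\nabla g(\Sigma)|_\Sigma^2\big].
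\end{equation*}
\item[(ii)] If $g\in H^s(\Sym)$ for some $s>1$, then
\begin{equation*}
  \lim_{N\to\infty}N^2\cE_N^\gamma(g)=\gamma^{-2}\,\E\big[|\nabla g(\Sigma)|_\Sigma^2\big].
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i):} Let $F_N$ be the orthogonal projection of $g(\Sigma)$ onto $\cV_N^\gamma$, and $a_N(\Sigma):=\E_\Sigma[F_N]$. Then
\begin{equation*}
  \cE_N^\gamma(g)=\int_O|a_N-g|^2\psi\dd\Sigma+\int_O\Var_\Sigma(F_N)\psi\dd\Sigma.
\end{equation*}
Since $c$ is bounded on $O$, Proposition~\ref{prop:CR} gives
\begin{equation}\label{eq:gradient}
  \int_O|\nabla a_N|_\Sigma^2\,\psi\dd\Sigma\le(\gamma N+C)^2\cE_N^\gamma(g).
\end{equation}
We pass to a subsequence along which the limit inferior is attained. Then $a_N\to g$ in $L^2(\psi)$, and $(\nabla a_N)$ is bounded in the Hilbert space whose squared norm is the left-hand side of~\eqref{eq:gradient}. As $\psi$ is locally bounded away from zero on $O$, every weak limit point of $(\nabla a_N)$ is the distributional gradient of $g$ on $O$. The claim follows from~\eqref{eq:gradient} and the weak lower semicontinuity of the norm.

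\emph{(ii):} We apply Proposition~\ref{prop:upper}~(b), and insert $\d X=\mu(\Sigma)\dd t+\Sigma^{1/2}\dd W$ into $I_{ij}(K^N\circ U_1)$. Conditionally on $\Sigma$, the three terms containing a time integral have $L^2$-norm at most a constant times $\int_0^1|K^N|\dd u=o(1/N)$. It\^o's isometry for the fourth term gives
\begin{equation*}
  \cE_N^\gamma(g)^{1/2}\le\gamma^{-1}\E\big[|\nabla g(\Sigma)|_\Sigma^2\big]^{1/2}\|K^N\circ U_1\|+o(1/N).
\end{equation*}
Together with (i), this proves the claim.
\end{proof}

\begin{example}
Part (ii) covers the continuously monitored versions of all the payoffs in~\cite[Section~5.2]{CKP}. These have the form $h-k$ or $(h-k)^+$, where $h(\Sigma)$ is one of $\Sigma_{ii}$, $\sqrt{\Sigma_{ii}}$, $\Sigma_{12}$ and $\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}}$. Each $h$ is smooth with non-vanishing gradient near $\overline O$, so after a smooth cutoff the payoff lies in $H^s$ for every $s<\frac32$. For instance, for $d=1$ and the volatility call $g(\Sigma)=(\sqrt\Sigma-k)^+$,
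\begin{equation*}
  \lim_{N\to\infty}N^2\cE_N^{1/2}(g)=\E\big[\Sigma\,\mathbf 1_{\{\sqrt\Sigma>k\}}\big].
\end{equation*}
\end{example}

\subsection{Discussion on the extension by the bracket}\label{sec:discussion}

We can now compare the available features for a payoff $g\in H^s$, $s>1$, in the setting of Theorem~\ref{thm:sharp} with $\mu=0$.

For the It\^o signature of $(t,X)$, the mean $\E_\Sigma[F]$ of $F\in\cV_N^0$ does not depend on $\Sigma$, by~\eqref{eq:words}. Hence $\cE^0_N(g)=\Var(g(\Sigma))$ at every level.

For the $\gamma$-signature of $(t,X)$ with $\gamma>0$, the mean squared error is of exact order $N^{-2}$, unless $g$ is locally constant on $O$. Asymptotically, it is four times smaller for backward It\^o integration than for Stratonovich integration.

For the It\^o signature of $(t,X,[X])$, as proposed in~\cite{CKP}, every polynomial of degree $N$ in $[X]_1$ is a linear functional of level $N$, since $[X]$ has finite variation. Choosing $R=(N-1)/(3\beta+3)$ in~\eqref{eq:p} gives a mean squared error $O(N^{-2s})$. Thus the bracket improves the rate for every such payoff that is not locally constant.

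\begin{remark}
All our lower bounds concern linear functionals, and this is essential. For $\gamma\ne\frac12$, the bracket is a quadratic polynomial in the first two levels of $\X^\gamma_1$.
\end{remark}

\section{Application to stochastic volatility and singular clocks}\label{sec:models}

In this section, $d=1$ and the payoff is the variance swap $g=\mathrm{id}$.

\subsection{The Heston model}

Let $X$ be the log-price in the Heston model~\cite{Heston},
\begin{equation*}
  \d X_t=(\mu-\tfrac12V_t)\dd t+\sqrt{V_t}\dd W_t,\qquad\d V_t=\kappa(\theta-V_t)\dd t+\eta\sqrt{V_t}\dd B_t,\qquad[W,B]_t=\rho t,
\end{equation*}
with constants $\mu\in\R$ and $V_0,\kappa,\theta,\eta>0$. We do not assume the Feller condition. The approximating functional may depend on all these parameters.

\begin{theorem}\label{thm:Heston}
If $|\rho|<1$, then $N^{-2}\lesssim\cE_N^\gamma(\mathrm{id})\lesssim N^{-2}$ for $N\ge2$.
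\end{theorem}

For the lower bound, we replace the chaos expansion by the polynomial structure of the model and of its signature, which is familiar from~\cite{CGMS}. After the mean reversion has been removed by a change of measure, the relevant moments are polynomials in time, and Lemma~\ref{lem:trace} applies.

\begin{proof}
The upper bound follows from~\eqref{eq:linear} with $K=K_{N-2}$, Lemma~\ref{lem:moments}~(ii) and Lemma~\ref{lem:trace}.

For the lower bound, fix $\ell\in T^N(\R^2)$. Let $\Y$ be the $\gamma$-signature of $(t,X,[X])$ truncated at level $N$, with the letter $e_2$ standing for $[X]$. Set $\tl:=\ell-e_2$ and $\epsilon:=\|\langle\tl,\Y_1\rangle\|_{L^2(\P)}$. We have to show that $N\epsilon\gtrsim1$.

\emph{Step 1: Change of measure.} For $\tau\in(0,1]$, let
\begin{equation*}
  Z:=\exp\Big(\frac\kappa\eta\int_0^\tau\sqrt{V_t}\dd B_t-\frac{\kappa^2}{2\eta^2}\int_0^\tau V_t\dd t\Big).
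\end{equation*}
From the non-central chi-squared law of $V_t$, we have $\sup_{t\le1}\E[e^{\lambda V_t}]<\infty$ for small $\lambda>0$. By Jensen's inequality, we can therefore fix $\tau$ such that $\E[\exp(28\kappa^2\eta^{-2}\int_0^\tau V_t\dd t)]<\infty$. Then $\Q:=Z\cdot\P$ is a probability measure by Novikov's criterion, and $Z\in L^4(\P)$ by the Cauchy--Schwarz inequality. Under $\Q$, on $[0,\tau]$,
\begin{equation*}
  \d X_t=(\mu+bV_t)\dd t+\d M^1_t,\qquad\d V_t=\kappa\theta\dd t+\d M^2_t,\qquad b:=\frac{\rho\kappa}\eta-\frac12,
\end{equation*}
where $M$ is a martingale with $\d[M]_t=V_t\,\mathsf C\dd t$ and $\mathsf C:=\big(\begin{smallmatrix}1&\rho\eta\\\rho\eta&\eta^2\end{smallmatrix}\big)$ is positive definite. The suprema of $V$ and $|\Y|$ have all moments under both measures, so all local martingales below are martingales.

\emph{Step 2: The generator.} We consider polynomials $H(v)$ with values in $T^N(\R^3)$. The letters and the variable $v$ act on them by left multiplication, and we set $D_1:=e_1$ and $D_2:=\partial_v$. By It\^o's formula, under $\Q$ on $[0,\tau]$,
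\begin{equation}\label{eq:Ito}
  \d\big(\Y_tH(V_t)\big)=\Y_t(\cL H)(V_t)\dd t+\sum_{i=1}^2\Y_t(D_iH)(V_t)\dd M^i_t,
\end{equation}
where
\begin{equation*}
  \cL:=e_0+\mu D_1+\kappa\theta D_2+v\cL_1,\qquad\cL_1:=e_2+bD_1+\gamma D_1^2+\rho\eta D_1D_2+\tfrac12\eta^2D_2^2.
\end{equation*}
The corresponding generator under $\P$ is $\cL^\P:=\cL-\frac{\rho\kappa}\eta vD_1-\kappa vD_2$.

Give $v^ke_I$ the weight $k+2(N-|I|)\ge0$. Then $\cL$ strictly lowers the weight, while $vD_1$, $vD_2$ and $\cL^\P$ do not raise it. Polynomials of bounded weight form a finite-dimensional space, so we may define
\begin{equation*}
  \Gamma_t:=e^{(\tau-t)\cL}e^{(1-\tau)\cL^\P}e_\emptyset,\qquad\Phi_t:=\langle\tl,\Y_t\Gamma_t(V_t)\rangle,\qquad Y^i_t:=\langle\tl,\Y_t(D_i\Gamma_t)(V_t)\rangle
\end{equation*}
for $t\in[0,\tau]$. By~\eqref{eq:Ito} and its analogue under $\P$, the process $\Phi$ is a $\Q$-martingale with $\d\Phi=\sum_iY^i\dd M^i$ and $\Phi_\tau=\E^\P[\langle\tl,\Y_1\rangle\,|\,\cF_\tau]$.

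From now on, all expectations and norms refer to $\Q$. H\"older's inequality gives $\E[|\Phi_\tau|^{3/2}]\le\|Z\|_{L^4(\P)}\epsilon^{3/2}$. Since $\mathsf C$ is positive definite, the Burkholder--Davis--Gundy and Doob inequalities imply
\begin{equation}\label{eq:Y}
  \Big\|\Big(\int_0^\tau V_t|Y^i_t|^2\dd t\Big)^{1/2}\Big\|_{3/2}\lesssim\epsilon,\qquad i=1,2.
\end{equation}
For an operator $A$ on polynomials, we write
\begin{equation}\label{eq:curly}
  \{A\}_t:=\E\big[\langle\tl,\Y_t(A\Gamma_t)(V_t)\rangle\big]=\langle\tl,(e^{t\cL}A\Gamma_t)(V_0)\rangle.
\end{equation}
Since $\{v^kD_i\}_t=\E[V_t^kY^i_t]$, it follows from~\eqref{eq:Y} and H\"older's inequality that
\begin{equation}\label{eq:first}
  \int_0^\tau|\{v^kD_i\}_t|\dd t\lesssim\epsilon,\qquad i,k\in\{1,2\}.
\end{equation}

\emph{Step 3: Second-order terms.} For $i,j\in\{1,2\}$ and $0\le s\le t\le\tau$, let
\begin{equation*}
  f(s,t):=\big\langle\tl,\big(e^{s\cL}\,vD_j\,e^{(t-s)\cL}\,vD_i\,\Gamma_t\big)(V_0)\big\rangle.
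\end{equation*}
Each power of a time variable comes with a factor $\cL$, and $e_\emptyset$ has weight $2N$. Thus $f$ is a polynomial of degree at most $2N$. Its diagonal is $f(t,t)=\{vD_jvD_i\}_t$.

Let $\widetilde M:=\mathsf C^{-1}M$, so that $\d[\widetilde M^j,M^k]_s=\delta_{jk}V_s\dd s$, and set $\Xi_t:=\int_0^tf(s,t)\dd\widetilde M^j_s$. The random variable $V_tY^i_t$ is the value at $s=t$ of the martingale $s\mapsto\langle\tl,\Y_s(e^{(t-s)\cL}vD_i\Gamma_t)(V_s)\rangle$. Computing its covariation with $\widetilde M^j$ by~\eqref{eq:Ito}, we obtain
\begin{equation*}
  \E[V_tY^i_t\,\Xi_t]=\int_0^tf(s,t)^2\dd s.
\end{equation*}
Set $S:=\int_0^\tau\int_0^tf(s,t)^2\dd s\dd t$. We have $\|\Xi_t\|_6^2\lesssim\int_0^tf(s,t)^2\dd s$ by the Burkholder--Davis--Gundy and Minkowski inequalities. Hence, by~\eqref{eq:Y},
\begin{equation*}
  S\lesssim\epsilon\,\Big\|\int_0^\tau V_t\Xi_t^2\dd t\Big\|_{3/2}^{1/2}\le\epsilon\Big(\int_0^\tau\|V_t\|_3\|\Xi_t\|_6^2\dd t\Big)^{1/2}\lesssim\epsilon\sqrt S,
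\end{equation*}
that is, $\sqrt S\lesssim\epsilon$. Let $\chi(t):=t(\tau-t)$. Applying Lemma~\ref{lem:trace}, rescaled to $[0,\tau]$, to the polynomial $\chi(t)f(s,t)$ gives
\begin{equation}\label{eq:second}
  \Big|\int_0^\tau\chi(t)\{vD_jvD_i\}_t\dd t\Big|\lesssim N\epsilon.
\end{equation}

\emph{Step 4: A commutator.} By~\eqref{eq:curly}, we have $\frac{\d}{\d t}\{A\}_t=\{\cL A-A\cL\}_t$. For $A=v^2D_2$, a direct computation gives
\begin{equation*}
  \cL A-A\cL=-v^2\cL_1+(2\kappa\theta+\eta^2)vD_2+2v^2(\rho\eta D_1+\eta^2D_2)D_2.
\end{equation*}
Since $v^2D_jD_i=vD_jvD_i-\delta_{j2}vD_i$, the right-hand side equals $-v^2e_2+A'$, where $A'$ is a linear combination of the operators $vD_i$, $v^2D_i$ and $vD_jvD_i$, with coefficients independent of $N$ and $\ell$.

No word in $\ell$ contains the letter $e_2$, and the scalar components of $\Y_t$ and $\Gamma_t$ are equal to $1$. Therefore $\langle\tl,\Y_te_2\Gamma_t(V_t)\rangle=-1$, and
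\begin{equation*}
  \E[V_t^2]=\frac{\d}{\d t}\{v^2D_2\}_t-\{A'\}_t.
\end{equation*}
We multiply by $\chi$ and integrate by parts. By~\eqref{eq:first} and~\eqref{eq:second}, this yields $\int_0^\tau\chi(t)\E[V_t^2]\dd t\lesssim N\epsilon$. The left-hand side is a positive constant, which completes the proof.
\end{proof}

\begin{remark}
The assumption $|\rho|<1$ cannot be dropped. If $|\rho|=1$, then $V$ solves a linear equation driven by $X$, so $[X]_1=c+\int_0^1h(t)\dd X_t$ for a constant $c$ and an entire function $h$. The error then decays faster than every power of $N$. For $|\rho|<1$, our argument gives the order of the error but not its asymptotic constant.
\end{remark}

\subsection{Singular clocks}

For $\alpha\in(0,1]$, let $\cM_\alpha$ be the class of continuous real-valued martingales, on arbitrary filtered probability spaces, such that almost surely $[X]_t-[X]_s\le(t-s)^\alpha$ for all $s\le t$. We consider the minimax error
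\begin{equation*}
  \cR_N^\gamma(\alpha):=\inf_{\ell\in T^N(\R^2)}\,\sup_{X\in\cM_\alpha}\E\big[|[X]_1-\langle\ell,\X_1^\gamma\rangle|^2\big].
\end{equation*}

\begin{theorem}\label{thm:clock}
For every $\alpha\in(0,1]$ and all large $N$, we have $N^{-2\alpha}\lesssim\cR_N^\gamma(\alpha)\lesssim N^{-2\alpha}$. Moreover, $N^2\cR_N^\gamma(1)\to\gamma^{-2}$ as $N\to\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1: The upper bound.} Let $X\in\cM_\alpha$, extended constantly outside $[0,1]$, and let $u\in(0,1]$. On each interval $[ju,(j+1)u]$, the bracket increases by at most $u^\alpha$. Doob's inequality on $[(j-1)u,(j+1)u]$ therefore gives
\begin{equation}\label{eq:blocks}
  \E\Big[\int_0^1|X_t-X_{t-u}|^2\dd[X]_t\Big]\le16u^\alpha\sum_{j\ge0}\E\big[[X]_{(j+1)u}-[X]_{(j-1)u}\big]\le32u^\alpha.
\end{equation}
Let $k:=\lfloor(N-1)/2\rfloor$, $h:=\phi_k^2/\int_0^1\phi_k^2$ and $K(u):=\int_u^1h$. Then $K(0)=1$, $\deg K\le N-2$, and
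\begin{equation*}
  \int_0^tK(t-s)\dd X_s=\int_0^1h(u)(X_t-X_{t-u})\dd u.
\end{equation*}
By~\eqref{eq:linear}, It\^o's isometry, Minkowski's inequality, \eqref{eq:blocks} and~\eqref{eq:Fejer},
\begin{equation*}
  \|\Lambda(\mathrm{id},K)-[X]_1\|_2\lesssim\int_0^1h(u)u^{\alpha/2}\dd u\lesssim k^2\int_0^1\big(1\wedge(k^2u)^{-2}\big)u^{\alpha/2}\dd u\lesssim N^{-\alpha},
\end{equation*}
uniformly in $X\in\cM_\alpha$.

\emph{Step 2: A family of martingales.} Let $\delta$ and $\nu$ be as in Lemma~\ref{lem:measure}. Set $\bar v:=\delta^\alpha/3$ and $n:=\lfloor c_1N^{2\alpha}\rfloor$, where the absolute constant $c_1\in(0,1]$ is so small that $n\int\xi\,\nu(\d\xi)\le\frac18$. Let $v_1,\dots,v_n$ be uniformly distributed on $[\bar v/2,\bar v]$, and let $W^1,\dots,W^n$ be Brownian motions on $[0,1]$, all independent.

For $\xi\in[\delta,\frac14]^n$ with $\sum_j\xi_j\le\frac12$, we define a martingale $X^\xi$ as follows. For $j=1,\dots,n$ in turn, it runs through the path $\sqrt{v_j}W^j$, linearly rescaled to a time interval of length $\xi_j$, and then rests for a time $\frac1{2n}$. Afterwards it stays constant. An interval of length $u\le1$ meets at most $1+2nu$ of the active intervals, each of which contributes at most $\bar v(1\wedge u/\delta)$ to the increment of the bracket. As $n\le\delta^{-\alpha}$, this increment is at most $\bar v(u/\delta)^\alpha+2n\bar vu\le u^\alpha$. Hence $X^\xi\in\cM_\alpha$.

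Fix $\ell\in T^N(\R^2)$. Let $S_j(\xi_j)$ be the time-extended $\gamma$-signature of $\sqrt{v_j}W^j$ at time $1$, with $e_0$ replaced by $\xi_je_0$. By Chen's relation, the error of $\ell$ for $X^\xi$ is
\begin{equation*}
  \Phi(\xi):=\Big\langle\ell,S_1(\xi_1)e^{\frac{e_0}{2n}}\cdots S_n(\xi_n)e^{\frac{e_0}{2n}}e^{(\frac12-\sum_j\xi_j)e_0}\Big\rangle-\sum_{j=1}^nv_j.
\end{equation*}
This formula defines an $L^2$-valued polynomial of degree at most $N$ on all of $\R^n$, and so does $\Phi_j(\xi):=\E[\Phi(\xi)\,|\,v_j,W^j]-\E[\Phi(\xi)]$. By independence, $\|\Phi(\xi)\|_2^2\ge\sum_j\|\Phi_j(\xi)\|_2^2$.

\emph{Step 3: An active interval of length zero.} With $x_j:=\sqrt{v_j}W^j_1$, equation~\eqref{eq:SDE} gives $S_j(0)=\exp(x_je_1+(\gamma-\frac12)v_je_1^2)$. Hence, if $\xi_j=0$, then $\Phi_j(\xi)=q(x_j,v_j)-v_j$ for a polynomial $q$ satisfying
\begin{equation}\label{eq:heat}
  \partial_vq=(\gamma-\tfrac12)\partial_x^2q.
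\end{equation}
The law of $(x_j,v_j)$ has a positive continuous density on $\R\times(\bar v/2,\bar v)$. Thus every $L^2$-limit of such polynomials solves~\eqref{eq:heat} on this strip in the sense of distributions, which the function $(x,v)\mapsto v$ does not. By parabolic scaling, there is $c_0>0$, depending only on $\gamma$, such that
\begin{equation}\label{eq:zero}
  \|\Phi_j(\xi)\|_2\ge c_0\bar v\qquad\text{whenever }\xi_j=0.
\end{equation}

\emph{Step 4: The lower bound.} By Markov's inequality, the set $A_j:=\{\xi\in[\delta,\frac14]^n:\sum_{i\ne j}\xi_i\le\frac14\}$ has $\nu^{\otimes n}$-measure at least $\frac12$. It is contained in $\{\sum_i\xi_i\le\frac12\}$ and imposes no condition on $\xi_j$. Applying Lemma~\ref{lem:measure} in the variable $\xi_j$, and then~\eqref{eq:zero}, we conclude that
\begin{align*}
  \sup_{X\in\cM_\alpha}\E\big[|[X]_1-\langle\ell,\X_1^\gamma\rangle|^2\big]
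  &\ge\int_{\{\sum_i\xi_i\le1/2\}}\|\Phi(\xi)\|_2^2\,\nu^{\otimes n}(\d\xi)\\
  &\ge\sum_{j=1}^n\int_{A_j}\|\Phi_j(\xi)\|_2^2\,\nu^{\otimes n}(\d\xi)\gtrsim n\bar v^2\gtrsim N^{-2\alpha}.
\end{align*}

\emph{Step 5: The constant for $\alpha=1$.} For $X\in\cM_1$, It\^o's isometry gives $\|I_{11}(f)\|_2\le\|f\|$. By~\eqref{eq:linear} and Lemma~\ref{lem:trace}, we obtain $\cR_N^\gamma(1)\le1/(\gamma^2N(N-1))$. Conversely, $\sqrt\Sigma\,W\in\cM_1$ if $\Sigma$ is uniformly distributed on $(r,1)$, $0<r<1$, and independent of $W$. Theorem~\ref{thm:sharp} then gives $\liminf_NN^2\cR_N^\gamma(1)\ge r^2/\gamma^2$, and we let $r\to1$.
\end{proof}

\begin{remark}
Let $C$ be the Cantor function and let $\sigma$ be bounded and predictable. A multiple of $\int_0^\cdot\sigma_t\dd W_{C(t)}$ belongs to $\cM_\alpha$ for $\alpha=\log2/\log3$, so its bracket is approximated with mean squared error $O(N^{-2\log2/\log3})$. The lower bound in Theorem~\ref{thm:clock} concerns the whole class $\cM_\alpha$; we do not claim it for this particular clock.
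\end{remark}

\appendix
\section{Proofs of Lemma~\ref{lem:kernel} and Lemma~\ref{lem:measure}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Let $Q:=\prod_{j=1}^n\phi_{\lceil L/j\rceil}$ and $K:=K_kQ$. Then $K(0)=1$ and $\deg Q\le\sum_{j=1}^nL/j\le L(1+\log n)$. Using the decay in~\eqref{eq:Fejer} for the first $r$ factors, and the bound $1$ for the others, we get
\begin{equation*}
  Q(u)^2\le Q(u)\le(r!)^2(L^2u)^{-r},\qquad u\in(0,1],\quad0\le r\le n.
\end{equation*}
The cases $r=0$ and $r=2$ give $\int_0^1|K|\dd u\le\int_0^1Q\dd u\le4L^{-2}$. The function $U_m$ is the sum of $m$ of the $2m+1$ spacings of a point in $\Delta_{2m}$. Hence, taking $r=m-1$,
\begin{equation*}
  \|K\circ U_m\|^2=\int_0^1K(u)^2\,\frac{u^{m-1}(1-u)^m}{(m-1)!\,m!}\dd u\le L^{2-2m}\int_0^1K_k(u)^2(1-u)\dd u.
\end{equation*}
The last integral equals $\|K_k\circ U_1\|^2\le(k+1)^{-2}$ by Lemma~\ref{lem:trace}.
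\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
The polynomial $r(u):=h(u/4)\phi_N(u)^2$ has degree less than $3N$. Expanding it in Legendre polynomials and using $|P_j|\le1$, we obtain
\begin{equation*}
  \sup_{[0,1]}|r|^2\le\sum_{j<3N}(2j+1)\int_0^1|r|^2\dd u=9N^2\int_0^1|r|^2\dd u.
\end{equation*}
Since $4\delta=1/(18N^2)$, the interval $[0,4\delta]$ carries at most half of the last integral. Therefore
\begin{equation*}
  |h(0)|^2=|r(0)|^2\le18N^2\int_{4\delta}^1|h(u/4)|^2\phi_N(u)^4\dd u.
\end{equation*}
By~\eqref{eq:Fejer}, the mass $\int_{4\delta}^1\phi_N^4\dd u$ lies between two absolute multiples of $N^{-2}$, and $\int_0^1u\,\phi_N^4\dd u\le N^{-4}$. It remains to normalize the measure $\phi_N^4\dd u$ on $[4\delta,1]$ and to let $\nu$ be its image under $u\mapsto u/4$.
\end{proof}

\end{document}
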